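# Long series of LRU caches under homogeneous Shot Noise traffic: a phase transition at $e^{-\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ identical Least Recently Used (LRU) caches in series under the multiplicative Shot Noise Model. Contents have a finite life-span and mean volume $z$, and each cache holds a fraction $c$ of the live contents. We first let the content arrival rate and the cache size grow in proportion. We then ask whether a long series absorbs almost all the traffic when $z$ is large. If $c>e^{-\gamma}=0.5614\ldots$, where $\gamma$ is Euler's constant, it does, for every popularity profile and every law of the volumes. If $c<e^{-\gamma}$, the profile is rectangular and the volumes are sufficiently concentrated, it does not. For the rectangular profile, equal volumes $z\ge1$ and $c\le e^{-\gamma}$, the miss probability is of order
$$(e^{-\gamma}-c)^{1/\theta}+k^{-1/\theta}+z^{-1/(\theta+1)},$$
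where $\theta=2.659\ldots$ solves $2^\theta=1+2\theta$.

## 1. Introduction

A request in a content delivery network often crosses several caches before it reaches the repository. In the simplest arrangement every cache runs LRU and keeps a copy of whatever it misses. Each cache then removes the closely spaced requests that the next one could have served, so deeper caches are less effective. This filter effect has long been observed [17] and has motivated other replication rules [10].

The usual tool for LRU caches is the approximation of Fagin [6] and Che et al. [3], which replaces the eviction time by a constant. For a single cache it is justified under stationary requests [8] and under the Shot Noise Model (SNM) of [16]; see [11, 13]. For caches in series with renewal input, Fofack et al. [7], Bianchi et al. [2] and Berger et al. [1] compute each miss stream from the previous one. Rosensweig and Kurose [14] give deterministic bounds on the flows. Under the SNM, Leonardi and Torrisi [11, Section 4] bound the hit probability of the second cache. They note that it vanishes when the second eviction time does not exceed the first, and that the computation becomes prohibitive at deeper levels.

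With equal capacities the eviction times are non-decreasing along the series, but their growth may stall. We therefore ask: *can sufficiently many equal caches in series absorb almost all the traffic?* To our knowledge this question has not been considered. We work in the large-cache limit, with contents of finite life-span and large volume. Let $c$ be the capacity of one cache divided by the mean number of live contents.

- If $c>e^{-\gamma}$, the answer is yes for every multiplicative profile and every law of the volumes (Theorem 4.1).
- If $c<e^{-\gamma}$, the answer is no for the rectangular profile with equal or sufficiently concentrated volumes (Theorem 4.2). So the constant is sharp.
- For the rectangular profile with equal volumes, we determine the miss probability up to absolute constants. We do so at every depth when $c\le e^{-\gamma}$, and at infinite depth when $e^{-\gamma}\le c\le1$ (Theorem 4.5).

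We borrow from one-dimensional coalescence [4, 5, 15] the idea of taking the logarithm of a Laplace transform recursion. The constant $e^\gamma$ appears there as the mean of a limiting gap law. In those models the successive length thresholds are prescribed, and the logarithm removes all nonlinear terms. Here the thresholds are set by the capacity constraint, and a nonlinear remainder survives. The feedback between the two produces the transition and its exponent. Euler's constant also occurs, in a different role, in Jelenković's comparison of a single LRU cache with a static one [9].

## 2. System description and motivations

Caches $1,2,\ldots$ each hold $C$ contents. Cache $1$ receives the stream $S_0$ of all requests, and cache $j+1$ receives the stream $S_j$ of misses of cache $j$. A request arriving at a cache is a hit if its content has arrived there before, and fewer than $C$ distinct contents have arrived there since the last such time. This rule defines the streams on the whole time axis.

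Contents appear at the points $\xi_m$ of a Poisson process on $\mathbb R$ with rate $\lambda$. They carry independent copies $Z_m$ of a volume $Z>0$ with mean $z<\infty$. Given these data, the contents are requested according to independent Poisson processes with intensities $Z_mh(t-\xi_m)$. The profile $h$ is a probability density on $[0,\infty)$ with finite *life-span* $L:=\mathrm{Leb}\{h>0\}$. It is *rectangular* if $h=L^{-1}\mathbf 1_{[0,L]}$, as in the numerical study of [11].

On average $\lambda L$ contents are alive. We let $\lambda\to\infty$ with $C/(\lambda L)\to c>0$, and define the miss probability of the first $k$ caches by
$$\pi_k:=\lim_{\lambda\to\infty}\frac{\mathbb E|S_k\cap[0,1]|}{\lambda z},\qquad \pi_\infty:=\lim_{k\to\infty}\pi_k .$$
The first limit exists by Proposition 3.1, and the second by monotonicity. The first request for a content misses everywhere, so
$$\pi_\infty\ge \mathbb E[1-e^{-Z}]/z. \tag{2.1}$$
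This unavoidable loss vanishes as $z\to\infty$. Moreover, the total memory exceeds the live catalogue as soon as $k>1/c$. One might therefore expect $\pi_\infty\to0$ as $z\to\infty$ for every $c$.

Throughout, $c_*:=e^{-\gamma}=0.561459\ldots$. The letter $K$ denotes a positive absolute constant which may change from line to line, and $x\asymp y$ means $y/K\le x\le Ky$.

## 3. Shot Noise Model and miss streams

### 3.1. Formal definition of the eviction times

For a locally finite set $A\subset\mathbb R$, put
$$\Theta_tA:=\{x\in A:\ A\cap[x-t,x)=\emptyset\}.$$
Let $N_0$ be the set of request times of a content that appears at time $0$. Define recursively
$$g_j(t):=\mathbb E\,\mathrm{Leb}(N_{j-1}+[0,t]),\qquad g_j(t_j)=cL,\qquad N_j:=\Theta_{t_j}N_{j-1}.$$
The function $g_1$ is the function $g$ of [11], and $t_j$ is Che's eviction time for cache $j$. Each $g_j$ increases continuously and strictly from $0$ to $\infty$, so $t_j$ is well defined. Since $g_{j+1}\le g_j$, we have $t_{j+1}\ge t_j$.

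The following proposition transfers our computations to true LRU caches. Its proof is a routine law of large numbers.

**Proposition 3.1.** *For every $k$, $\pi_k=\mathbb E|N_k|/z$.*

Since $g_j(t)\le t\,\mathbb E|N_{j-1}|$, it follows that
$$L/t_j\le z\pi_{j-1}/c. \tag{3.1}$$

*Proof of Proposition 3.1.* Let $S_j'$ be obtained by applying $\Theta_{t_1},\ldots,\Theta_{t_j}$ to the requests of each content. Its intensity is $\lambda\mathbb E|N_j|$. We show by induction that $S_j\triangle S'_j$ has intensity $o(\lambda)$. Assume this for $j-1$, call the points of $S_{j-1}\triangle S'_{j-1}$ *errors*, and fix $0<\eta<t_j$.

The number of distinct contents of $S'_{j-1}$ in an interval of length $t$ is Poisson with mean $\lambda g_j(t)$. The corresponding number for $S_{j-1}$ differs from it by at most the number of errors in the interval. Apply this to a fine finite grid of intervals of lengths $t_j\pm\eta/2$. With probability tending to one, for all $x\in[0,1]$, the stream $S_{j-1}$ has fewer than $C$ distinct contents in $[x-t_j+\eta,x]$ and more than $C$ in $(x-t_j-\eta,x)$.

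On this event, the two rules treat a request $x\in S_{j-1}\cap S'_{j-1}\cap[0,1]$ alike, except in two cases:

- The last request for its content in $(S_{j-1}\cup S'_{j-1})\cap[x-t_j-\eta,x)$ exists and is an error. Each error accounts for at most one such request, so their mean number is $o(\lambda)$.
- Its distance from the preceding request for the same content in $S'_{j-1}$ lies in $[t_j-\eta,t_j+\eta]$. Almost surely no two points of $N_0$ are at distance $t_j$. By dominated convergence, the mean number of these requests divided by $\lambda$ tends to $0$ with $\eta$.

The complementary event contributes $o(\lambda)$, because $|S_0\cap[0,1]|/\lambda$ converges in $L^1$. Let $\lambda\to\infty$ and then $\eta\to0$. $\square$

### 3.2. The miss stream of a content with constant request rate

In this subsection $0=t_0<t_1\le t_2\le\cdots$ are arbitrary timers. Let $\Pi_0$ be a Poisson process of rate one on $[0,\infty)$, and put $\Pi_j:=\Theta_{t_j}\Pi_{j-1}$.

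The first point is never deleted. A gap of $\Pi_j$ is a run of gaps of $\Pi_{j-1}$ of length at most $t_j$, followed by one longer gap. Hence $\Pi_j$ is a delayed renewal process, as in [2, 7]. Let $X_j$ be a generic gap and $F_j$ its law, which is carried by $(t_j,\infty)$. Let $a_j$ be the restriction of $F_{j-1}$ to $(t_{j-1},t_j]$, and $p_j$ its mass. Set
$$r_j:=\frac1{\mathbb EX_j},\qquad w_j:=r_jt_j,\qquad o_j:=r_{j-1}\mathbb E[X_{j-1}\wedge t_j],\qquad \varepsilon_j:=\log\frac{t_j}{t_{j-1}}\ \ (j\ge2).$$
Thus $r_j$ is the miss rate of cache $j$, and $o_j$ is the long-run fraction of time that the content spends in it. With $E_1(t):=\int_t^\infty e^{-x}\,dx/x$, define
$$\nu_j:=\sum_{n\ge1}\frac{a_j^{*n}}n,\qquad D_j:=\sum_{i=1}^j\nu_i(t_j,\infty),\qquad \Delta_j:=E_1(t_j)+D_j .$$

Finally, let $\psi(x):=\log(e^x(2-x)-1)$ on $[0,1/4]$. This function is smooth and concave, with $\psi(0)=0$, $\psi'(0)=1$ and $e^{\psi(1/4)}>1.247$. In particular,
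$$\psi(x)\ge0.88x,\qquad \psi(x)\ge x-Kx^2. \tag{3.2}$$

**Proposition 3.2.** *The following hold.*

(i) *For $j\ge0$, we have $r_{j+1}=r_j(1-p_{j+1})$, $\ r_j^2\,\mathbb EX_j^2\le2$, and $r_j\mathbb P(X_j>t)\ge e^{-t}$ for $t\ge t_j$.*

(ii) *For $j\ge1$, $w_j=c_*e^{-\Delta_j}$.*

(iii) *For $j\ge1$, $p_{j+1}\le\varepsilon_{j+1}$ and $\psi(\varepsilon_{j+1}\wedge\frac14)\le\log(o_{j+1}/w_j)\le\varepsilon_{j+1}$.*

To account for a finite life-span $\ell>0$, put
$$m_j(\ell):=\mathbb E|\Pi_j\cap[0,\ell]|,\qquad G_j(\ell):=\mathbb E\,\mathrm{Leb}\big((\Pi_{j-1}\cap[0,\ell])+[0,t_j]\big).$$

**Proposition 3.3.** *We have*
$$\ell r_j\le m_j(\ell)\le\ell r_j+2,\qquad \ell o_j\le G_j(\ell)\le\ell o_j+3t_j .$$
*If $\ell\ge1$ and $t_j\ge12$, then also $G_{j+1}(\ell)\ge(\ell+t_j/12)\,w_j$.*

**Remark 1.** We shall bound $D_j$ as follows. The measure $a_i^{*n}$, $i\le j$, can charge $(t_j,\infty)$ only if $n\ge2$ and $i\in I_n:=\{i\le j:\ nt_i>t_j\}$. If $\{l,\ldots,j\}\subset I_n$, then $\sum_{i=l+1}^jp_i\le\log(t_j/t_l)\le\log n$. Hence
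$$D_j\le\sum_{n\ge2}\frac1n\sum_{i\in I_n}p_i^n,\qquad\text{and}\qquad\sum_{i=l}^jp_i^n\le s^n+s^{n-1}\log n\quad\text{if }p_l,\ldots,p_j\le s. \tag{3.3}$$
The series $\Phi(s):=\sum_{n\ge2}(s^n+s^{n-1}\log n)/n$ satisfies $\Phi(1/4)<0.155$. Therefore $\Phi(s)\le0.62s$ on $[0,1/4]$.

*Proof of Proposition 3.2.* For $t\ge t_j$ we have $\Theta_t\Pi_0\subset\Theta_t\Pi_j$. Comparing rates gives the last claim of (i), and in particular $p_{j+1}<1$. In terms of Laplace transforms, the description of the gaps reads
$$1-\hat F_j(s)=\frac{1-\hat F_{j-1}(s)}{1-\hat a_j(s)}. \tag{3.4}$$
Expand at $s=0$, writing $\beta_j:=r_j\mathbb EX_j^2/2$. We get $r_j=r_{j-1}(1-p_j)$ and
$$\beta_j-\beta_{j-1}=\frac{\int x\,a_j(dx)}{1-p_j}\le\frac{p_j\,\mathbb EX_{j-1}}{1-p_j}=\frac1{r_j}-\frac1{r_{j-1}}.$$
Since $\beta_0=r_0=1$, we have $\beta_j\le1/r_j$, which completes (i).

Let $H_j:=\sum_{n\ge1}F_j^{*n}/n$. Taking logarithms in (3.4) and inverting the transforms gives
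$$H_{j-1}=\nu_j+H_j,\qquad H_0(dx)=\frac{1-e^{-x}}x\,dx. \tag{3.5}$$
The mass of $\nu_i$ is $-\log(1-p_i)$, and $H_j$ vanishes on $(0,t_j]$. Therefore
$$-\log r_j=H_0(0,t_j]+D_j=\gamma+\log t_j+E_1(t_j)+D_j,$$
which is (ii).

By (3.5), $F_j\le H_j\le dx/x$. So $\mathbb P(X_j\le ut_j)\le\log u$ for $u\ge1$, and $p_{j+1}\le\varepsilon_{j+1}$. The rest of (iii) follows from
$$\frac{o_{j+1}}{w_j}=1+\int_1^{t_{j+1}/t_j}\mathbb P(X_j>ut_j)\,du,\qquad 1+\int_1^{e^x}(1-\log u)\,du=e^{\psi(x)}.\qquad\square$$

*Proof of Proposition 3.3.* Lorden's inequality [12] states that, for a positive variable $X$ with law $F$,
$$\sum_{n\ge0}F^{*n}[0,\ell]\le\frac\ell{\mathbb EX}+\frac{\mathbb EX^2}{(\mathbb EX)^2}.$$
With Proposition 3.2(i), it gives $m_j(\ell)\le\ell r_j+2$.

Let $V_j$ be the mean distance from $\ell$ to the next point of $\Pi_j$. Since $\Pi_j\subset\Pi_0$, we have $V_j\ge1$. Wald's identity gives
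$$m_j(\ell)=r_j(\ell-1+V_j),\qquad 0\le G_j(\ell)-m_{j-1}(\ell)\,\mathbb E[X_{j-1}\wedge t_j]\le t_j .$$
For the second relation, each point contributes to $G_j$ its following gap truncated at $t_j$, except the last point, which contributes $t_j$. The first four inequalities of the proposition follow.

For the last one, let $U:=\sum_{n\ge0}F_j^{*n}$. Differentiating $\hat U=\exp\hat H_j$ gives $xU(dx)=(xH_j)*U$. The measure $xH_j(dx)$ is dominated by Lebesgue measure on $(t_j,\infty)$, and all gaps exceed $t_j$. Hence the density of $U$ at $x>t_j$ is at most $U[0,x-t_j]/x\le1/t_j$.

It follows that $\Pi_j$ meets $(\ell,\ell+v]$ with probability at most $e^{-\ell}+v/t_j$. For $\ell\ge1$ this gives $V_j\ge(1-e^{-1})^2t_j/2\ge t_j/6$. So $V_j-1\ge t_j/12$ when $t_j\ge12$. We conclude from $G_{j+1}(\ell)\ge(\ell-1+V_j)\,o_{j+1}$ and $o_{j+1}\ge w_j$. $\square$

## 4. Networks of caches: the case of many caches in series

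From now on, except in Lemma 4.4, the $t_j$ are the eviction times of Section 3.1.

### 4.1. Capacities above $e^{-\gamma}$

**Theorem 4.1.** *Let $c>c_*$.*

(i) *For the rectangular profile and any law of the volumes,*
$$\pi_k\le\Big(\frac{c_*}c\Big)^k+\frac{2c}{(c-c_*)z}.$$

(ii) *For any fixed profile of finite life-span, and any family of volume laws whose means $z$ tend to infinity, $\limsup_{z\to\infty}\pi_k\le(c_*/c)^k$. In particular, $\pi_\infty\to0$.*

**Example 1.** Take the rectangular profile, equal volumes and $c=0.7$. By Proposition 3.3, one cache misses at least $0.3z$ requests per content on average. An infinite series misses at most $10.2$, however large $z$ is.

*Proof of Theorem 4.1.* Rescale time in Propositions 3.2(ii) and 3.3. A Poisson process of any constant rate on an interval of length $\ell$ then leaves, after the first $j$ filters, a mean number of points at most
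$$c_*\ell/t_j+2. \tag{4.1}$$
For the rectangular profile, (3.1) gives $\pi_j\le(c_*/c)\pi_{j-1}+2/z$, and (i) follows.

For (ii), fix $\eta>0$. Choose $\tilde h\ge0$ with $\|h-\tilde h\|_1\le\eta$, constant on each of $n$ disjoint intervals of total length at most $L+\eta$, and zero elsewhere. The request processes with profiles $h$ and $\tilde h$ can be coupled so that they differ in at most $\eta z$ points on average.

Adding a point to a set affects the filtering only of that point and of its successor. Hence $|\Theta_tA\triangle\Theta_tB|\le2|A\triangle B|$. Also, filtering the $n$ intervals separately changes at most $n$ points at each level. By (4.1),
$$z\pi_j\le c_*(L+\eta)/t_j+2n+2^j(\eta z+n).$$
Use (3.1), divide by $z$, and let $z\to\infty$ and then $\eta\to0$. We obtain $\limsup\pi_j\le(c_*/c)\limsup\pi_{j-1}$. $\square$

### 4.2. Capacities below $e^{-\gamma}$

Let the profile be rectangular. Let $Z=zQ$, where $Q>0$ has mean one and a law that does not depend on $z$. We consider the condition
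$$\mathbb P(|Q-1|>\eta)\le\eta. \tag{4.2}$$

**Theorem 4.2.** *There is an absolute constant $\eta>0$ such that, for the rectangular profile, under (4.2), and for every $c<c_*$,*
$$\inf_{z>0}\pi_\infty>0 .$$

Choose the time unit so that $L=z$. A content with $Q=q$ then has request rate $q$. Write $o_j(q)$, $w_j(q)$, $p_j(q)$ and $\Delta_j(q)$ for the quantities of Section 3.2 formed with the timers $qt_1,qt_2,\ldots$. The numbers $\varepsilon_j$ do not depend on $q$. Propositions 3.2(i) and 3.3 give
$$c-3t_j/z\le\mathbb E\,o_j(Q)\le c,\qquad\pi_k\ge\mathbb E[Qe^{-Qt_k}]. \tag{4.3}$$
Put
$$d:=\max\{\log(c/c_*),0\},\qquad s(t):=\sup\{\varepsilon_i:\ i\ge2,\ t_i>t\},$$
with $\sup\emptyset=0$.

The proof rests on Lemma 4.3, which says that the eviction times grow slowly. That lemma relies in turn on Lemma 4.4.

**Lemma 4.3.** *There are absolute constants $\eta\in(0,1/10]$ and $z_0\ge1$ such that the following hold under (4.2), for $z\ge z_0$ and $1/5\le c\le0.56147$.*

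(i) *We have $t_2<2$, and $\varepsilon_j\le1/4$ for $j\ge3$.*

(ii) *There is a function $R$, depending only on the law of $Q$ and vanishing at infinity, such that*
$$0.88\,\varepsilon_{j+1}+\log(c_*/c)\le0.62\,s(t)+R(t)\qquad\text{if }t\ge2,\ t_j\ge t^2 .$$

(iii) *For every $\sigma>0$ there is $\tau\ge2$, depending only on $\sigma$ and the law of $Q$, such that $s(\tau)\le\sigma$ whenever $d\le\sigma/8$.*

**Lemma 4.4.** *In the setting of Section 3.2, suppose that $0<c\le0.5615$ and $o_1,o_2\in[0.9995c,c]$. Then $t_2<3/2$, and $w_j\ge0.804c$ for every $j\ge2$ such that $\varepsilon_3,\ldots,\varepsilon_j\le1/4$.*

**Remark 2.** Condition (4.2) holds for equal volumes and for Pareto volumes with a sufficiently large exponent. The constant $\eta$ given by the proof is small. We do not know whether $c_*$ is the exact threshold for the Pareto exponents used in [11]; for those, Theorem 4.1 gives one direction.

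**Remark 3.** The limit $\lambda\to\infty$ precedes $k\to\infty$. Since misses decrease with depth, our upper bounds on $\pi_\infty$ also apply when the depth tends to infinity together with $\lambda$. We do not prove the lower bounds in that regime.

*Proof of Theorem 4.2.* By (2.1), we may assume $z\ge z_0$. By (4.3), it is enough to bound $t_j$ uniformly in $j$ and $z$.

Let $c\le1/5$. If $t_j\le1<t_{j+1}$ for some $j\ge0$, Proposition 3.2(i) with $t=q$ gives $o_{j+1}(q)\ge qe^{-q}$. Then $c\ge\mathbb E[Qe^{-Q}]>1/5$, a contradiction. Hence $t_j\le1$ for all $j$.

Let $1/5<c<c_*$, so that $d=0$, and put $\sigma:=\frac12\log(c_*/c)$. Take $\tau$ from Lemma 4.3(iii), and $t\ge\tau$ with $R(t)\le\sigma$. If $t_j\ge t^2$ for some $j$, Lemma 4.3(ii) gives $2\sigma\le1.62\sigma$, which is false. Hence $t_j<t^2$ for all $j$. $\square$

*Proof of Lemma 4.3.* (i) Let $J:=[1-\eta,1+\eta]$. By (4.3), for each $j$ there is $q_j\in J$ with $o_j(q_j)\le c/(1-\eta)<0.63$. For arbitrary timers,
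$$1-o_1=r_1=e^{-t_1},\qquad 1-o_2=r_1\mathbb E(X_1-t_2)^+\le\frac{r_1\mathbb EX_1^2}{4t_2}\le\frac1{2r_1t_2}.$$
Applied at $q_1$ and $q_2$, these relations bound $t_1$ and $t_2$ by absolute constants.

The quantities $o_1,o_2$ are uniformly continuous functions of the first two timers on bounded sets. So, for $\eta$ small and $z_0$ large, (4.3) gives
$$|o_i(q)-c|\le5\cdot10^{-5}c,\qquad q\in J,\ i=1,2.$$
Lemma 4.4 therefore applies to every $q\in J$, with $1.00005c<0.5615$ in place of $c$. In particular $t_2<2$.

Suppose that $j\ge2$ and $\varepsilon_3,\ldots,\varepsilon_j\le1/4$. For $\eta$ small,
$$\frac{o_{j+1}(q_{j+1})}{w_j(q_{j+1})}\le\frac1{0.804(1-\eta)}<1.247<e^{\psi(1/4)} .$$
Proposition 3.2(iii) forces $\varepsilon_{j+1}<1/4$, and (i) follows by induction.

(ii) By (i) and Proposition 3.2, every $p_i(q)$ is at most $\rho:=\max\{1/4,\,1-e^{-2q}\}<1$. Let $t_j\ge t^2$ and apply (3.3). For $n\le t$, every $i\in I_n$ has $t_i>t$, so $p_i(q)\le s(t)$. For $n>t$, the $n$th term of the bound on $D_j$ is at most $\rho^{n-1}$. Hence
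$$\Delta_j(q)\le0.62\,s(t)+R(t,q),\qquad R(t,q):=E_1(qt^2)+\frac{\rho^{t-1}}{1-\rho}.$$
By dominated convergence, $R(t):=-\log\mathbb Ee^{-R(t,Q)}$ tends to $0$. The claim follows from (3.2) and
$$c\ge\mathbb E\,o_{j+1}(Q)\ge c_*e^{\psi(\varepsilon_{j+1})}\,\mathbb Ee^{-\Delta_j(Q)}.$$

(iii) If $t\ge2$ and $t_{j+1}>2t^2$, then $t_j\ge t^2$ by (i). So (ii) gives
$$s(2t^2)\le0.71\,s(t)+1.14\,(R(t)+d).$$
Iterate, starting from $s(2)\le1/4$. After a number of steps depending only on $\sigma$ and $R$, the bound is at most $\sigma/2+4d\le\sigma$. $\square$

*Proof of Lemma 4.4.* We have $r_1=1-o_1\ge0.4385$ and $w_1=W(o_1)$, where $W(x):=-(1-x)\log(1-x)$. On $[0,0.5615]$ the function $W$ is increasing and concave, and $1-W(x)+\log x$ is increasing. Moreover $W(0.5615)=0.36149\ldots$. Since $0.9995\,W(c)\le w_1\le W(c)$, we get
$$0.643c\le w_1\le0.362,\qquad1-w_1+\log c\le0.062,\qquad t_1\le0.83. \tag{4.4}$$

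By (3.4), $1/(1-\hat F_1(s))=1+r_1e^{-st_1}/s$. Hence
$$F_1\le H_1\le\sum_{n\ge1}F_1^{*n}=r_1\mathbf 1_{\{x>t_1\}}\,dx. \tag{4.5}$$

Put $x:=r_1(t_2-t_1)$. By (4.5),
$$\int_0^x(1-y)^+dy\le o_2-w_1\le0.357c<7/32 .$$
Thus $x<1/4$. The integral is then at least $7x/8$, so $x\le0.408c<0.23$. It follows that $p_2\le x<1/4$ and $t_2=t_1+x/r_1<3/2$. Also,
$$w_2=o_2-r_1\int y\,a_2(dy)\ge0.9995c-x\Big(w_1+\frac x2\Big)\ge(0.9995-0.408\cdot0.477)\,c\ge0.804c .$$

Let $j\ge3$ and argue by induction. If $r_1t_j\le1$, then (3.5) and (4.5) give
$$p_j\le r_1(t_j-t_{j-1})\le1-t_{j-1}/t_j,$$
so $w_j\ge w_{j-1}$.

If $r_1t_j>1$, bound the density of $H_1$ by $r_1$ below $1/r_1$, and by $1/y$ at $y>1/r_1$. This gives $H_1(0,t_j]\le1-w_1+\log(r_1t_j)$. Since $p_2,\ldots,p_j\le1/4$, (3.5) and Remark 1 yield
$$\log\frac{r_1}{r_j}=H_1(0,t_j]+\sum_{i=2}^j\nu_i(t_j,\infty)\le1-w_1+\log(r_1t_j)+0.155 .$$
By (4.4), $w_j\ge ce^{-0.217}>0.804c$. $\square$

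### 4.3. The critical exponent

Let $\theta=2.659\ldots$ be the unique positive root of $2^\theta=1+2\theta$.

**Theorem 4.5.** *Let the profile be rectangular and let all volumes equal $z\ge1$.*

(i) *Uniformly in $0<c\le c_*$, $z\ge1$ and $1\le k\le\infty$,*
$$\pi_k\asymp(c_*-c)^{1/\theta}+k^{-1/\theta}+z^{-1/(\theta+1)} .$$

(ii) *Uniformly in $c_*\le c\le1$ and $z\ge1$,*
$$\pi_\infty\asymp\frac1{(c-c_*)z+z^{1/(\theta+1)}} .$$

Thus the mean number of misses per content in an infinite series is of order $z$ below $c_*$, of order $z^{\theta/(\theta+1)}=z^{0.726\ldots}$ at $c_*$, and bounded above $c_*$. The transition takes place in a window of width $z^{-\theta/(\theta+1)}$.

We keep the notation of Section 4.2, with $Q=1$ and $L=z$. By (3.1), $t_1\ge c$. The proof uses two lemmas.

**Lemma 4.6.** *There is an absolute constant $c_1\in(c_*,0.56147]$ such that, for $1/5\le c\le c_1$ and $z\ge z_0$,*
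$$\Delta_j\le K(t_j^{-\theta}+d)\quad(j\ge1),\qquad\varepsilon_{j+1}\le K(t_j^{-\theta}+d)\quad(j\ge2).$$

**Lemma 4.7.** *There is an absolute constant $\kappa>0$ with the following property. Let $1/5\le c\le c_1$, $z\ge z_0$ and $d\le t_k^{-\theta}$. Let $\delta\ge0$ satisfy $o_j\ge c_*e^{-\delta}$ for all $j\le k$. Then*
$$\varepsilon_{j+1}\ge\kappa t_j^{-\theta}-2\delta,\qquad1\le j<k .$$

**Remark 4.** The exponent can be guessed as follows. At $c=c_*$ and for large $z$, we expect $\varepsilon_{j+1}\approx D_j\approx\frac12\sum_{i\in I_2}\varepsilon_i^2$. As a function of $t_j$, the step $\varepsilon_j$ should then be close to a fixed point of
$$(\mathcal Af)(u):=\frac12\int_{u/2}^uf(v)\,\frac{dv}v .$$
This operator multiplies $u^{-\alpha}$ by $(2^\alpha-1)/(2\alpha)$, which equals one at $\alpha=\theta$. The proofs use the barriers
$$f_\pm(u):=u^{-\theta}\pm\tfrac12u^{-3},\qquad\mathcal Af_\pm=f_\pm\pm\tfrac1{12}u^{-3}. \tag{4.6}$$
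Since $3<2\theta$, the last term dominates quadratic errors. The function $f_+$ decreases on $(0,\infty)$, and $f_-$ is positive and decreasing on $[1/3,\infty)$.

*Proof of Theorem 4.5.* If $z\le z_0$, all the quantities compared are of order one, by (2.1). The same holds if $c\le1/5$, since then $t_k\le1$ and $\pi_k\ge e^{-1}$. If $c_1\le c\le1$, claim (ii) follows from (2.1) and Theorem 4.1(i).

So let $z\ge z_0$ and $1/5\le c\le c_1$. Then $d\asymp(c-c_*)^+$, and $\Delta_k\le K$ by Lemma 4.6. Propositions 3.2(ii) and 3.3 give
$$\frac1{Kt_k}\le\pi_k\le\frac1{t_k}+\frac2z. \tag{4.7}$$

*Lower bounds.* If $t_k\ge12$, the last inequality of Proposition 3.3, with $G_{k+1}(z)=cz$, gives
$$\log\frac{c_*}c+\log\Big(1+\frac{t_k}{12z}\Big)\le\Delta_k .$$
Since $\Delta_k$ and $d$ are bounded, Lemma 4.6 yields
$$(c_*-c)^++t_k/z\le K(t_k^{-\theta}+d).$$
Hence $t_k\le K(z^{1/(\theta+1)}+zd)$, and $t_k\le K(c_*-c)^{-1/\theta}$ if $c<c_*$. Both bounds are trivial when $t_k<12$.

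If $c\le c_*$, Lemma 4.6 also gives $t_{j+1}^\theta-t_j^\theta\le K$ for $j\ge2$. So $t_k\le Kk^{1/\theta}$. By (4.7), the lower bounds in (i) and (ii) follow.

*Upper bounds.* We claim that
$$\frac1{t_k}\le K\Big(((c_*-c)^+)^{1/\theta}+k^{-1/\theta}+z^{-1/(\theta+1)}\Big)\qquad\text{if }d\le t_k^{-\theta}. \tag{4.8}$$
This is clear if $t_k>z/30$. Otherwise, (4.3) gives $o_j\ge c-3t_k/z\ge1/10$ for $j\le k$. So Lemma 4.7 applies with
$$\delta:=10(c_*-c)^++30t_k/z.$$
If $4\delta>\kappa t_k^{-\theta}$, then $t_k^{-\theta}\le K(c_*-c)^+$ or $t_k^{-\theta-1}\le K/z$. If not, $\varepsilon_{j+1}\ge\kappa t_j^{-\theta}/2$ for $1\le j<k$. In that case $t_{j+1}^\theta-t_j^\theta\ge\kappa$, and $t_k^\theta\ge k/K$. This proves (4.8), and with it (i).

For (ii), use Theorem 4.1(i) if $d\ge z^{-\theta/(\theta+1)}$. Otherwise, for each $k$, either (4.8) applies or $1/t_k<d^{1/\theta}<z^{-1/(\theta+1)}$. Let $k\to\infty$ in (4.7). $\square$

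*Proof of Lemma 4.6.* By Proposition 3.2, Lemma 4.3(i) and $o_{j+1}\le c$,
$$\psi(\varepsilon_{j+1})\le\Delta_j+d,\qquad j\ge2. \tag{4.9}$$
So the second bound follows from the first.

Let $\sigma\in(0,1/4]$ be a constant to be chosen, and suppose $d\le\sigma/8$. Until $\sigma$ is fixed, the constants $K$ do not depend on it. Take $\tau$ from Lemma 4.3(iii). Choose $b\ge3\tau$, depending only on $\sigma$, such that
$$\sigma(b/\tau)^\theta\ge1,\qquad E_1(bu)\le\sigma^2u^{-2\theta}\quad\text{for all }u\ge2/3.$$
We prove by induction on $i$ that
$$\varepsilon_i\le B(t_i):=2\sigma f_-(t_i/b)+2d\qquad\text{whenever }t_i>b/3. \tag{4.10}$$
This holds when $t_i\le b$, because then $\varepsilon_i\le\sigma$ and $f_-(t_i/b)\ge f_-(1)=1/2$.

Suppose that (4.10) holds for $i\le j$ and that $t_{j+1}>b$. Put
$$u:=t_j/b>e^{-1/4}>2/3,\qquad y:=\sigma u^{-\theta}+d.$$
For every $i\le j$ we have $p_i\le2\sigma(b/t_i)^\theta+2d$. This follows from (4.10) if $t_i>b/3$, from $s(\tau)\le\sigma$ if $\tau<t_i\le b/3$, and from the choice of $b$ if $t_i\le\tau$. In particular, $p_i\le2n^\theta y$ on $I_n$.

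We also have $p_i\le\rho:=1-e^{-2}$ for all $i$. So the terms with $n\ge3$ in (3.3) add up to at most
$$\sum_{n\ge3}\rho^{\,n-3}(2n^\theta y)^2\,\frac{1+\log n}n\le Ky^2 .$$
For $n=2$, the first index of $I_2$ contributes at most $Ky^2$. Every other index has $t_{i-1}>t_j/2>b/3$. As $B$ decreases there,
$$p_i^2\le\varepsilon_iB(t_i)\le\int_{t_{i-1}}^{t_i}B(t)\,\frac{dt}t .$$
Summing, and using (4.6) and $E_1(t_j)\le y^2$, we obtain
$$\Delta_j\le(\mathcal AB)(t_j)+Ky^2=B(t_j)-\frac\sigma6u^{-3}-(2-\log2)\,d+Ky^2. \tag{4.11}$$

In particular $\Delta_j\le Ky$, so $\varepsilon_{j+1}\le Ky$ by (4.9) and (3.2). Since $|vf_-'(v)|\le\theta v^{-\theta}$ for $v\ge1/3$, we get $B(t_j)-B(t_{j+1})\le Ky^2$. Now (4.9), (4.11) and the second bound in (3.2) give
$$\varepsilon_{j+1}\le B(t_{j+1})-\frac\sigma6u^{-3}-(1-\log2)\,d+Ky^2 .$$
Because $2\theta>3$, $u>2/3$ and $d\le\sigma$, we have $y^2\le K\sigma(\sigma u^{-3}+d)$. A sufficiently small absolute $\sigma$ therefore closes the induction.

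Fix this $\sigma$, and choose $c_1$ so that $c\le c_1$ implies $d\le\sigma/8$. Then $b$ is an absolute constant, and (4.11) proves the lemma when $t_j>b$. When $t_j\le b$ it suffices to bound $\Delta_j$ by a constant. The total mass of $\nu_1+\nu_2$ is $-\log r_2\le t_2<2$, so Remark 1 gives $\Delta_j\le E_1(1/5)+2+\Phi(1/4)$. $\square$

*Proof of Lemma 4.7.* Proposition 3.2 gives
$$\varepsilon_{j+1}\ge\Delta_j-\delta,\qquad1\le j<k. \tag{4.12}$$
Let $b\ge4$ be a constant to be chosen, and put $\kappa:=E_1(b)/f_+(1/5)$. The constants $K$ below do not depend on $b$. We prove by induction the stronger bound
$$\varepsilon_{j+1}+2\delta\ge\kappa f_+(t_j).$$
If $t_j\le b$, it follows from (4.12) and $\Delta_j\ge E_1(b)$.

Let $t_j>b$, and let $l$ be the first index with $t_l\ge t_j/2$. Then $l\ge3$. By Lemma 4.6 and $d\le t_j^{-\theta}$, the numbers $\Delta_l,\varepsilon_l,\ldots,\varepsilon_j$ are all at most $Kt_j^{-\theta}$.

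All sums below run over $l<i\le j$. For these indices $a_i*a_i$ is carried by $(t_j,\infty)$, so $2D_j\ge\sum p_i^2$. By Proposition 3.2(ii),
$$\sum(p_i+p_i^2)\ge-\sum\log(1-p_i)=\sum\varepsilon_i+\Delta_j-\Delta_l .$$
Since $p_i\le\varepsilon_i$ and $\sum\varepsilon_i\le\log2$, this implies
$$\sum(\varepsilon_i-p_i)\le Kt_j^{-\theta}. \tag{4.13}$$

Put $v_i:=\kappa f_+(t_{i-1})\le K\kappa t_j^{-\theta}$. The induction hypothesis says that $\varepsilon_i+2\delta\ge v_i$. If $\varepsilon_i>0$, then
$$p_i^2+2\delta\varepsilon_i\ge\frac{p_i^2}{\varepsilon_i}(\varepsilon_i+2\delta)\ge\frac{p_i^2}{\varepsilon_i}v_i\ge v_i\varepsilon_i-2v_i(\varepsilon_i-p_i).$$
The outer inequality is trivial if $\varepsilon_i=0$. Since $f_+$ decreases and $\log(2t_l/t_j)\le\varepsilon_l$,
$$\sum v_i\varepsilon_i\ge\kappa\int_{t_l}^{t_j}f_+(t)\,\frac{dt}t\ge2\kappa(\mathcal Af_+)(t_j)-K\kappa t_j^{-2\theta}.$$
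Combining these bounds with (4.13) and (4.6) gives
$$D_j\ge\kappa f_+(t_j)+\kappa\Big(\frac{t_j^{-3}}{12}-Kt_j^{-2\theta}\Big)-\delta\log2 .$$
For $b$ large enough the bracket is non-negative, and (4.12) closes the induction. $\square$
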